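# How Well Can Dual-Stack Models Learn Generalized Linear Programming Value Functions?

Claude

*Autonomous unpublished manuscript*

**Abstract**

The *Dual-Stack Model* of Anh-Nguyen, Huchette and Tjandraatmadja learns a lower bound on the optimal value of a linear program as its objective and constraint bounds vary. It takes a maximum of $P$ branches, each a nonnegative combination of $K$ convex features shared by all objectives. We ask how good this bound can be when training is perfect and both stacks have unlimited depth, and we answer the question for transportation problems. Our main result is a localization theorem: on randomly labeled networks of bounded degree, $n^{\Theta(s)}$ features have the power of a Lagrangian decomposition into pieces of $s$ nodes, and subexponentially many branches add nothing. It follows that polynomial-size models reach arbitrarily small average error exactly on hyperfinite families of networks. Expanders require exponential size, although polynomially many nonconvex features suffice for them. We also obtain a sharp constant. For random assignment with rarely active facilities and customers, the best model of subexponential size certifies, in the limit, a $6/\pi^2$ fraction of the optimal cost. This is the bound obtained by ignoring the capacities.

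## 1 Introduction

The *Generalized Linear Programming Value Function* (GVF) gives the optimal value of a linear program (LP) as a function of its objective and its constraint bounds. Anh-Nguyen, Huchette and Tjandraatmadja [2] learn it with the Dual-Stack Model (DSM). One stack computes convex features of the constraint bounds, and the other computes weights for them from the objective. Training maximizes the average output subject to staying below the GVF. The resulting bound is convex and can replace the second stage of a two-stage program, for any objective.

A sufficiently large DSM is exact [2]. However, the LP that embeds a DSM grows with the number of features and branches, so only small models are useful. This raises two questions:

- What is the optimal value of the training problem at a given size?
- Which families of objectives can share a small set of convex features?

We study the transportation problem, which is the second stage of capacitated facility location.

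**Contributions.**

1. **A localization theorem.** On randomly labeled sparse networks, the best DSM is sandwiched between two levels of an explicit hierarchy of local relaxations (Theorem 3). The lower bound allows arbitrary convex features, including global ones and ones that are hard to compute.
2. **A characterization of polynomial size.** The gap of level $s$ is, up to a factor depending on the degree, the number of edges that must be deleted to leave components of at most $s$ nodes (Theorem 4). Polynomial size therefore suffices exactly for hyperfinite networks, and expanders need size $2^{\Theta(n)}$.
3. **The price of convexity.** Polynomially many nonconvex features give valid, nearly exact bounds on all networks of bounded degree (Proposition 6).
4. **A sharp constant for random costs.** In a random assignment model whose optimum tends to $\pi^2/6$, the best subexponential DSM bound tends to $1$ (Theorem 7).

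## 2 Preliminaries

For a matrix $A$ with $m$ rows, the GVF is
$$h_A(\gamma,\beta)=\min\{\gamma\cdot x \mid Ax\le\beta,\ x\ge0\}.$$
It is finite on $\mathcal C\times\mathcal B$, where $\mathcal C$ is the cone of dual feasible objectives and $\mathcal B$ is the cone of primal feasible bounds. A *$(P,K)$-model* is a function
$$\eta(\gamma,\beta)=\max_{p\le P}\Big\{\ell_p(\gamma,\beta)+\sum_{k\le K}F_{pk}(\gamma)\,g_k(\beta)\Big\}.$$
Here the *features* $g_k:\mathbb R^m\to\mathbb R$ are convex, $F_{pk}\ge0$, and each $\ell_p(\gamma,\cdot)$ is affine. The dependence on $\gamma$ need only be measurable. The $P$ terms are the *branches*. The model is *valid* if $\eta\le h_A$ on $\mathcal C\times\mathcal B$.

Nonnegativity of $F$ is what makes a DSM convex in $\beta$ and embeddable in an LP. Validity is the guarantee of [2, Theorem 3]. Since $F$ is arbitrary, our definition also covers models that are rescaled separately for each objective.

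**Transportation.** Let $L$ be a set of $n$ facilities and $R$ a set of $n$ customers. Put $V=L\sqcup R$ and $E=L\times R$, and let $A$ be the incidence matrix. Write $\partial v$ for the edges at $v$, and $x(S)=\sum_{i\in S}x_i$. It is convenient to maximize rewards:
$$\nu(w,\beta)=-h_A(-w,\beta)=\max\{w\cdot x\mid x\ge0,\ x(\partial v)\le\beta_v\ \ \forall v\in V\}.$$
A valid model gives the upper bound $\hat\nu(w,\beta)=-\eta(-w,\beta)\ge\nu(w,\beta)\ge0$.

We identify a graph $G\subseteq E$ with its indicator vector. The *degree* of a vector is the maximum degree of its support.

In the transportation problem, the coordinates of $\beta$ are i.i.d. in $[0,1]$ with mean $\mu>0$, and $\bar\nu(w)=\mathbb E\,\nu(w,\beta)$. We write $\pi$ for a uniformly random relabeling of $L$ and of $R$, independent of $\beta$. A single objective can always be served by a single feature. The relabeling expresses that the features are chosen before the instance is seen.

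We use McDiarmid's inequality [15]. If changing the $i$-th of several independent inputs changes $f$ by at most $\Delta_i$, then $\Pr[f<\mathbb Ef-\tau]\le\exp(-2\tau^2/\sum_i\Delta_i^2)$.

## 3 Related Work

### 3.1 Value functions and input-convex networks

The representation results of [2] do not bound the error at a given size. For input-convex networks, Hertrich and Loho [9] derive exact and approximate size lower bounds from extension complexity. Hertrich and Stargalla [10] prove an exponential bound for exactly computing the assignment value as a function of the edge weights. They also separate convex from unrestricted networks exponentially, again for exact computation.

Those results count neurons. We allow unlimited computation in both stacks and bound the average error in terms of the width of their interface. We know of no earlier bound of this kind for the GVF.

### 3.2 Relaxations and locality

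Splitting an objective among subproblems is Lagrangian decomposition [7]. The duality in Proposition 2 parallels that of approximate linear programming [5]. Using a random embedding to reduce an arbitrary formulation to a local one is an idea of Chan, Lee, Raghavendra and Steurer [3], sharpened in [12]. Their theorems concern LP relaxations of constraint satisfaction problems. Our setting also requires control of a maximum over exponentially many branches, and our proof is different.

Hyperfinite graph sequences were introduced by Elek [6]. They are connected to local relaxations of constraint satisfaction problems in [18]. Matchings and flows, in contrast, have local approximation algorithms on all graphs of bounded degree [17, 4]. Proposition 6 adapts those algorithms.

### 3.3 Random assignment

Aldous [1] proved the limit $\pi^2/6$, and exact formulas were proved in [14, 16]. Assigning each customer to its nearest facility gives the lower bound $1$. One further reduction step gives Lazarus's bound $1+1/e$ [13]. In our limit, no subexponential DSM reaches even this second bound.

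## 4 A Localization Theorem for the Dual-Stack Model

### 4.1 A Normal Form for Valid Models

For any matrix $A$, the features may be taken to be value functions.

**Lemma 1.** *Given convex $g_1,\dots,g_K$, there are $c^1,\dots,c^K\in\mathcal C$ with the following property. Suppose a branch $\phi=\ell+\sum_kF_kg_k$ satisfies $\phi\le h_A(\gamma,\cdot)$ on $\mathcal B$. Then there is $y$ with*
$$y\le0,\qquad A^Ty+\sum_kF_kc^k\le\gamma,\tag{1}$$
*such that $\phi(\beta)\le y\cdot\beta+\sum_kF_kh_A(c^k,\beta)$ on $\mathcal B$. Conversely, the last expression is at most $h_A(\gamma,\beta)$ whenever $F\ge0$ and (1) holds.*

For fixed features, training one branch is therefore a linear program.

**Proposition 2.** *Let $\beta$ be an integrable random vector in $\mathcal B$. With the features $h_A(c^k,\cdot)$, the largest mean of a valid branch at $\gamma$ is*
$$\min\{\gamma\cdot x\mid x\ge0,\ Ax\le\mathbb E\beta,\ c^k\cdot x\ge\mathbb E\,h_A(c^k,\beta)\ \ \forall k\}.$$
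*One valid $(1,K)$-model, with continuous piecewise linear coefficients, attains this value for all $\gamma\in\mathcal C$.*

### 4.2 Local Relaxations

We return to transportation. Call $c\in\mathbb R_+^E$ *$s$-local* if every component of its support has at most $s$ vertices. Define
$$\Sigma_s=\{x\ge0\mid x(\partial v)\le\mu\ \ \forall v,\quad c\cdot x\le\bar\nu(c)\ \text{ for all $s$-local }c\},$$
$$\Lambda_s(w)=\max_{x\in\Sigma_s}w\cdot x.$$
Since $\bar\nu$ is additive over components, it suffices to impose the constraints for which $c$ touches at most $s$ vertices. The set $\Sigma_s$ is down-closed, is invariant under relabeling, and shrinks as $s$ grows. It contains the mean of an optimal flow, so $\Lambda_s\ge\bar\nu$.

**Theorem 3 (Localization Theorem).** *Fix $d\ge1$, $\varepsilon\in(0,1)$ and the law of $\beta_v$. There is $\delta>0$ such that the following hold for all large $n$.*

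*(a) Take any valid $(P,K)$-model with $1\le P,K\le e^{\delta n}$, and put*
$$T=\lceil\ln(nK)\rceil,\qquad s=\frac{4(d+1)T}{\ln(n/T)}.$$
*If all entries of $w$ are at most $1$ and $x\in\Sigma_s$ has degree at most $d$, then*
$$\mathbb E\,\hat\nu(\pi w,\beta)\ge w\cdot x-\varepsilon n.$$
*In particular, $\mathbb E\,\hat\nu(\pi w,\beta)\ge\Lambda_s(w)-\varepsilon n$ for every $w\in[0,1]^E$ of degree at most $d$.*

*(b) For every integer $2\le s\le2n$, some valid $(1,K)$-model with $K\le n^{4ds}$ satisfies*
$$\mathbb E\,\hat\nu(w,\beta)\le\Lambda_s(w)+\varepsilon n$$
*for every $w\in[0,1]^E$ of degree at most $d$.*

We use part (a) in two ranges. If $K\le n^\kappa$ for a fixed $\kappa\ge1$, then $s\le9(d+1)\kappa$ for large $n$. For any fixed $\sigma>0$, decreasing $\delta$ ensures that $s\le\sigma n$ for all $K\le e^{\delta n}$.

The proof, in Appendix A, splits each feature at a small set of vertices. A randomly labeled network meets this set in small components, and the rest of the feature can be replaced by a constant. The splitting holds with high probability for all features at once, so it applies to every branch.

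## 5 Networks That Admit Small Models

In this section $\beta$ is uniform on $[0,1]^V$, as in the training data of [2]. Let $\operatorname{cut}_s(G)$ be the least number of edges whose deletion leaves components with at most $s$ vertices.

**Theorem 4.** *For every $d$ there is $c_d>0$ such that, for all $G\subseteq E$ of degree at most $d$ and all integers $s\ge2$,*
$$c_d\operatorname{cut}_s(G)\le\Lambda_s(G)-\bar\nu(G)\le\operatorname{cut}_s(G).$$

A sequence $(G_n)$ is *hyperfinite* if $\lim_{s\to\infty}\limsup_n\operatorname{cut}_s(G_n)/n=0$. Planar graphs of bounded degree are an example. It is a sequence of *expanders* if, for some $\alpha>0$, every set $S$ of at most $n$ vertices has at least $\alpha|S|$ boundary edges. The *loss* of a valid model on $G_n$ is
$$\frac1n\,\mathbb E\big[\hat\nu(\pi G_n,\beta)-\nu(\pi G_n,\beta)\big].$$
Minimizing the loss is the population version of the training problem of [2].

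**Corollary 5.** *Let $(G_n)$ have bounded degree.*

1. *The sequence is hyperfinite if and only if, for every $\varepsilon>0$, there is $\kappa$ such that valid models with $P,K\le n^\kappa$ achieve loss at most $\varepsilon$ for all large $n$. In that case $P=1$ suffices.*
2. *For cubic grids of fixed dimension $D$, the infimum of such $\kappa$ is $\Theta(\varepsilon^{-D})$ as $\varepsilon\to0$.*
3. *For expanders there are $\varepsilon_0,\delta>0$ such that, for large $n$, every valid model with $P,K\le e^{\delta n}$ has loss at least $\varepsilon_0$. For every sequence, $4^n$ linear branches give zero loss.*

The obstruction comes from the convexity of the individual features.

**Proposition 6.** *Fix $d$ and $r$. There is a set of $n^{O_{d,r}(1)}$ continuous piecewise linear functions with the following property. For every $G$ of degree at most $d$, some nonnegative combination of them lies between $\nu(G,\beta)$ and $(1+1/r)\,\nu(G,\beta)$ for all $\beta\ge0$.*

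These results are proved in Appendix B.

## 6 A Sharp Constant for Random Costs

Now let each $\beta_v$ be Bernoulli with mean $q$, and call $v$ *active* if $\beta_v=1$. The assignment costs $\xi_{uv}$ are independent exponentials with mean $qn$, independent of $\beta$. Each unit of unserved demand costs $\lambda$. With $w_{uv}=\lambda-\xi_{uv}$, the optimal cost and a model's lower bound on it are
$$Q=\lambda\beta(R)-\nu(w,\beta),\qquad\hat Q=\lambda\beta(R)-\hat\nu(w,\beta).$$

**Theorem 7.** *Let $\varepsilon>0$. Fix $\lambda$ sufficiently large and then $q$ sufficiently small. There are $\kappa,\delta>0$ such that, for all large $n$:*

1. *$|\mathbb EQ/(qn)-\pi^2/6|\le\varepsilon$.*
2. *Every valid model with $P,K\le e^{\delta n}$ has $\mathbb E\hat Q/(qn)\le1+\varepsilon$.*
3. *Some valid model with $P=1$ and $K\le n^\kappa$ has $\mathbb E\hat Q/(qn)\ge1-\varepsilon$.*

The bound in part 3 comes from sending every customer to its nearest active facility. Thus subexponential models recover, in the limit, none of the cost caused by competition for capacity. The proof is in Appendix C.

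## 7 Conclusion

On randomly labeled sparse transportation networks, a valid DSM has the strength of a local decomposition, whatever the depth of its stacks. Two questions remain. First, Lemma 1 uses validity for all $\beta\in\mathcal B$. We do not know whether Corollary 5 survives if validity is required only on the unit cube. Second, Section 4.1 applies to every matrix, but our localization argument is specific to transportation. It would be useful to extend it to general packing programs.

## A Complete Proof of the Localization Theorem

### A.1 Lemma 1 and Proposition 2

*Proof of Lemma 1.* For convex $g$, the recession function
$$g^\infty(\beta)=\lim_{t\to\infty}\frac{g(t\beta)-g(0)}{t}\in(-\infty,\infty]$$
is sublinear and is at least $g(\beta)-g(0)$. The function $h_A(\gamma,\cdot)$ is positively homogeneous and $\phi(0)\le0$. Hence
$$\phi\le\phi^\infty\le h_A(\gamma,\cdot)\quad\text{on }\mathcal B.\tag{2}$$

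The cone $\mathcal B$ is generated by the columns $a^j$ of $A$ and the unit vectors $e^i$. If $g_k^\infty$ is infinite at a generator, then (2) forces $F_k=0$, and we set $c^k=0$.

Otherwise, move a linear function from $g_k$ into $\ell$ so that $g_k^\infty(e^i)=0$ for all $i$. Set $c_j^k=g_k^\infty(a^j)$. Sublinearity gives $g_k^\infty(\beta)\le c^k\cdot x$ whenever $x\ge0$ and $Ax\le\beta$. So $c^k\in\mathcal C$ and $g_k^\infty\le h_A(c^k,\cdot)$.

Let $y$ be the gradient of $\ell$, so that $\phi^\infty(\beta)=y\cdot\beta+\sum_kF_kg_k^\infty(\beta)$. The bound on $\phi$ follows from (2). Evaluating (2) at $e^i$ and $a^j$ gives (1), because $h_A(\gamma,e^i)\le0$ and $h_A(\gamma,a^j)\le\gamma_j$.

For the converse, every feasible $x$ satisfies
$$\gamma\cdot x\ge y\cdot Ax+\sum_kF_kc^k\cdot x\ge y\cdot\beta+\sum_kF_kh_A(c^k,\beta).\qquad\square$$

*Proof of Proposition 2.* Maximize $y\cdot\mathbb E\beta+\sum_kF_k\mathbb E\,h_A(c^k,\beta)$ subject to (1) and $F\ge0$. This LP is feasible and bounded for $\gamma\in\mathcal C$, and its dual is the stated program. Its feasible solutions give valid branches by Lemma 1. Since $\gamma$ is its right-hand side, it has a continuous piecewise linear optimal solution [19].

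For optimality among all valid branches, we represent each feature by the vector $c^k$ constructed in the proof of Lemma 1; this normalization is part of the statement. That lemma then shows that every valid branch is dominated by a feasible solution of the LP. The attainment claim, which is all that we use below, holds for arbitrary $c^k\in\mathcal C$. $\square$

For transportation, $\nu(c,\cdot)$ depends only on the positive part of $c$. So Lemma 1 gives the following for any valid model. There are $c^1,\dots,c^K\ge0$, and for each $w$ and $p$ there are $y^p\ge0$ and $F_{pk}\ge0$, such that
$$y_u^p+y_v^p+\sum_kF_{pk}c_{uv}^k\ge w_{uv}\quad\forall uv\in E,\tag{3}$$
$$\hat\nu(w,\beta)\ge\min_p\Big\{y^p\cdot\beta+\sum_kF_{pk}\,\nu(c^k,\beta)\Big\}\quad\forall\beta\ge0.\tag{4}$$

### A.2 Lemma 8

Fix $x\ge0$ of degree at most $d$ with $x(\partial v)\le\mu$ for all $v$, and let $G$ be its support. Given $c\ge0$ and $U\subseteq V$, we define two restrictions of $c$:

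- $c^\circ$ is its restriction to the edges of $E$ that miss $U$;
- $c^*$ is its restriction to the edges of $\pi G$ that meet $U$.

Thus $c=c^*+c^\circ$ on $\pi G$.

**Lemma 8.** *There is $C=C(d,\mu,\varepsilon)\ge1$ with the following property. For every $c\ge0$ and every integer $1\le T\le n/C$, there is a nonrandom set $U$ with $|U|\le CT$ such that, with probability at least $1-4e^{-T}$,*
$$\nu(c^*,\beta)+c^\circ\cdot\pi x\le(1+\varepsilon)\,\nu(c,\beta).\tag{5}$$

*Proof.* Choose $\rho>0$ with $\omega:=(1+\rho)^3/(1-\rho)\le1+\varepsilon/2$. We choose large integers $a$, $N$ and $C\ge2aN$, in this order, and put $t=aT$. Constants in $O(\cdot)$ depend only on $d,\mu,\rho$.

Build a perfect matching $e_1,\dots,e_n$ greedily, always taking a heaviest edge for $c$ that is disjoint from the earlier ones. Let its weights be $c_1\ge\dots\ge c_n$, and put $c_{n+1}=0$ and $S=\sum_{i=t}^{Nt}c_i$. Since $\sum_{i=t}^{Nt}1/i\ge\ln N$, some $j\in[t,Nt]$ has $jc_j\le S/\ln N$.

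Put $\theta=c_j$, and let $U$ consist of the endpoints of $e_1,\dots,e_{j-1}$. Then $|U|\le2j\le CT$, and all entries of $c^\circ$ are at most $\theta$.

*Step 1: errors of order $j\theta$ are negligible.* For $e_i=uv$ let $B_i=\beta_u\beta_v$. These variables are independent, have mean $\mu^2$, and form a feasible flow. Except with probability $\sum_{r\ge t}e^{-\mu^4r/2}$, we have $B_1+\dots+B_r\ge\mu^2r/2$ for all $t\le r\le n$. For large $a$ this failure probability is at most $e^{-T}$. Summation by parts then gives
$$\nu(c,\beta)\ge\sum_ic_iB_i\ge\frac{\mu^2}2\sum_{r=t}^nr(c_r-c_{r+1})\ge\frac{\mu^2}2S\ge\frac{\mu^2\ln N}2\,j\theta.\tag{6}$$

*Step 2: the two parts barely interact.* Take optimal flows for $c^*$ and $c^\circ$ on their respective supports. Delete from the second all flow at the $\pi G$-neighbors of $U$. There are at most $2dj$ such vertices, and each carries reward at most $\theta$. The two flows now use disjoint vertex sets, so
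$$\nu(c^*,\beta)+\nu(c^\circ,\beta)\le\nu(c,\beta)+2dj\theta.\tag{7}$$

*Step 3: a lower bound on $\nu(c^\circ,\beta)$.* Put
$$M=\frac\mu n\,c^\circ(E),\qquad Y=\frac1{\mu n}\sum_{uv}c_{uv}^\circ\beta_u\beta_v,$$
so that $\mathbb EY=M$. Both $\beta(L)$ and $\beta(R)$ are at most $(1+\rho)\mu n$, except with probability $2e^{-2\rho^2\mu^2n}\le e^{-T}$ for large $C$. In that case the flow $\beta_u\beta_v/((1+\rho)\mu n)$ is feasible, so $Y\le(1+\rho)\nu(c^\circ,\beta)$.

Changing $\beta_v$ changes $Y$ by at most $\Delta_v=c^\circ(\partial v)/(\mu n)\le\theta/\mu$, and $\sum_v\Delta_v=2M/\mu^2$. By McDiarmid's inequality, except with probability $e^{-T}$,
$$Y\ge M-\sqrt{\theta MT/\mu^3}\ge(1-\rho)M-O(\theta T).$$
Therefore
$$M\le\frac{1+\rho}{1-\rho}\,\nu(c^\circ,\beta)+O(\theta T).\tag{8}$$

*Step 4: an upper bound on $c^\circ\cdot\pi x$.* Write $Z=c^\circ\cdot\pi x=\sum_{f\in G}Z_f$, where $Z_f=x_fc^\circ_{\pi f}\in[0,\theta]$. Let $W$ be the sum of $Z_{f_1}\cdots Z_{f_t}$ over ordered $t$-tuples of pairwise disjoint edges of $G$. An edge meets at most $2d$ edges, including itself, so $W\ge(Z-2dt\theta)_+^t$.

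The image under $\pi$ of a fixed tuple is uniform over at least $(n-t)^{2t}$ tuples. Since $x(E)\le\mu n$, for large $C$ we get
$$\mathbb EW\le\Big(\frac{x(E)\,c^\circ(E)}{(n-t)^2}\Big)^t\le\big((1+\rho)M\big)^t.$$
For large $a$, Markov's inequality gives, except with probability $(1+\rho)^{-t}\le e^{-T}$,
$$Z\le(1+\rho)^2M+2dt\theta.\tag{9}$$

Finally, $T\le t\le j$. By (7)–(9), the left side of (5) is at most $\omega\,\nu(c,\beta)+O(j\theta)$. By (6), the error term is at most $(\varepsilon/2)\,\nu(c,\beta)$ once $N$ is large. $\square$

### A.3 Lemma 9

**Lemma 9.** *Suppose that $U$ is nonrandom, $|U|\le CT$, and $\ln n\le T<n/(Cd^4)^2$. With probability at least $1-2e^{-T}$, the vector $c^*$ is $s$-local for $s=4(d+1)T/\ln(n/T)$.*

*Proof.* Let $r=\lceil4T/\ln(n/T)\rceil$. Every edge in the support of $c^*$ meets $U$. A component with fewer than $r$ vertices of $U$ therefore has at most $(d+1)(r-1)\le s$ vertices.

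Any other component contains an $r$-subset of $U$ that is connected in the square of $\pi G$. The square of $G$ has degree at most $d^2$. Walking around a spanning tree shows that it has at most $2nd^{4r}$ connected $r$-sets. Each is mapped into $U$ with probability at most $(|U|/n)^r$. The failure probability is thus at most
$$2n(Cd^4T/n)^r\le2n(T/n)^{r/2}\le2ne^{-2T}\le2e^{-T}.\qquad\square$$

### A.4 Theorem 3

*Proof of (a).* For small $\delta$ and large $n$, Lemmas 8 and 9 apply to each $c^k$ in (3). Except with probability $6Ke^{-T}\le6/n$, inequality (5) holds for every $k$ and every $c^{k,*}$ is $s$-local.

Fix $\pi$ for which every $c^{k,*}$ is $s$-local. This condition does not involve $\beta$. Fix a branch $p$, and let $y$ and $F_k$ be its coefficients in (3) at the objective $\pi w$. They may be arbitrarily large, so we truncate them:
$$\tilde y_v=\min(y_v,1),\qquad\zeta_e=\frac1{\max(1,\sum_kF_kc_e^k)},$$
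$$b_e^k=\zeta_eF_kc_e^{k,*}\quad(k\ge1),\qquad b_e^0=\zeta_e\sum_kF_kc_e^{k,\circ}.$$
Since $w\le1$, every edge $e=uv$ of $\pi G$ satisfies
$$\sum_{k\ge0}b_e^k\le1,\qquad\tilde y_u+\tilde y_v+\sum_{k\ge0}b_e^k\ge(\pi w)_e.\tag{10}$$
Define
$$\psi_p(\beta)=\tilde y\cdot\beta+b^0\cdot\pi x+\sum_{k\ge1}\nu(b^k,\beta).$$
For $k\ge1$ the vector $b^k$ is $s$-local, and $\pi x\in\Sigma_s$. Using (10),
$$\mathbb E_\beta\psi_p\ge\sum_v\tilde y_v\,(\pi x)(\partial v)+\sum_{k\ge0}b^k\cdot\pi x\ge w\cdot x.$$

Changing $\beta_v$ within $[0,1]$ changes $\nu(b^k,\beta)$ by at most $b^k(\partial v)$. By (10), it changes $\psi_p$ by at most $d+1$. Hence
$$\Pr_\beta\Big[\min_p\psi_p<w\cdot x-\varepsilon n\Big]\le Pe^{-\varepsilon^2n/(d+1)^2},$$
which is $o(1)$ for small $\delta$.

When (5) holds for every $k$, inequality (4) and the monotonicity of $\nu$ in the rewards give $(1+\varepsilon)\hat\nu(\pi w,\beta)\ge\min_p\psi_p(\beta)$. Now use $\hat\nu\ge0$ and $w\cdot x\le n$. We obtain $\mathbb E\,\hat\nu(\pi w,\beta)\ge w\cdot x-3\varepsilon n$ for large $n$, and it remains to rescale $\varepsilon$.

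For the last assertion, restrict a maximizer for $\Lambda_s(w)$ to the support of $w$. $\square$

*Proof of (b).* Let $J=\lceil s/(\varepsilon\mu^2)\rceil$. Let $\mathcal D$ consist of the vectors in $\{0,\dots,J\}^E$ that touch at most $s$ vertices and have at most $ds$ nonzero entries. Then $|\mathcal D|\le(n^2J+1)^{ds}\le n^{4ds}$ for large $n$. Proposition 2 gives a valid model with mean
$$\max\{w\cdot x\mid x\ge0,\ x(\partial v)\le\mu\ \ \forall v,\quad c\cdot x\le\bar\nu(c)\ \ \forall c\in\mathcal D\}.\tag{11}$$
Take a maximizer $x$ that vanishes outside the support of $w$. We claim that $x/(1+\varepsilon)\in\Sigma_s$.

It suffices to test vectors $c\ge0$ that touch at most $s$ vertices, vanish outside the support of $w$, and have largest entry $J$. For these, $\lceil c\rceil\in\mathcal D$ and $\bar\nu(c)\ge\mu^2J$. So
$$c\cdot x\le\bar\nu(\lceil c\rceil)\le\bar\nu(c)+s\le(1+\varepsilon)\bar\nu(c).$$
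Thus, for every $n$, the value of (11) is at most $(1+\varepsilon)\Lambda_s(w)\le\Lambda_s(w)+\varepsilon n$. $\square$

## B Complete Proofs for Sparse Networks

### B.1 Theorem 4

*Proof.* For the upper bound, delete $\operatorname{cut}_s(G)$ edges to obtain an $s$-local graph $G'$. Every $x\in\Sigma_s$ has $x(G')\le\bar\nu(G')\le\bar\nu(G)$, and each deleted edge contributes at most $1$.

For the lower bound, fix $\varepsilon>0$ and take the dual of (11) with $w=G$. It gives $y\ge0$ and finitely many $c^j\ge0$, each touching at most $s$ vertices, such that
$$y_u+y_v+\sum_jc_{uv}^j\ge1\quad\forall uv\in G.\tag{12}$$
Moreover, $\psi(\beta)=y\cdot\beta+\sum_j\nu(c^j,\beta)$ satisfies
$$\Gamma:=\mathbb E\psi-\bar\nu(G)\le\Lambda_s(G)-\bar\nu(G)+\varepsilon n.$$
We may restrict each $c^j$ to $G$ and discard the isolated vertices of $G$. Define
$$m_j(u)=\max_{e\in\partial u}c_e^j,\qquad W_u=y_u+\sum_jm_j(u),\qquad D_u=(W_u-1)_++y_u.$$

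*Claim 1: $\sum_uD_u\le12d\,\Gamma/p_0$, where $p_0=4^{-d}(4d)^{-d^2}$.*

Given $\beta$, let $X$ be an optimal flow on $G$. Let $z^j$ be optimal in the dual program
$$\nu(c^j,\beta)=\min\{z\cdot\beta\mid z\ge0,\ z_u+z_v\ge c_{uv}^j\ \ \forall uv\in G\},$$
and put $z=y+\sum_jz^j$. Then
$$\psi(\beta)-\nu(G,\beta)=\sum_vz_v\big(\beta_v-X(\partial v)\big)+\sum_{uv\in G}X_{uv}(z_u+z_v-1).\tag{13}$$
By (12), every term on the right is nonnegative.

Let $\mathcal E_u$ be the following event. The neighbors of $u$ have capacity at least $3/4$, while $u$ and the vertices at distance two from $u$ have capacity in $[1/(4d),1/(2d)]$. Its probability is at least $p_0$.

Since $G$ is bipartite, on $\mathcal E_u$ the neighbors of any neighbor $v$ of $u$ have total capacity at most $1/2$. This has two consequences.

- The vertex $v$ has slack at least $1/4$ in $X$, so its term in (13) is at least $y_v/4$. By optimality, $X$ also saturates $u$.
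- Each $z_v^j$ is zero, since otherwise moving it to all neighbors of $v$ would lower the dual objective. Hence $z_u^j\ge m_j(u)$ for all $j$, and $z_u\ge W_u$.

The edges at $u$ therefore contribute at least $(W_u-1)_+/(4d)$ to (13) on $\mathcal E_u$. Take expectations, counting each edge at most twice. This gives
$$\Gamma\ge\frac{p_0}4\sum_vy_v,\qquad\Gamma\ge\frac{p_0}{8d}\sum_u(W_u-1)_+,$$
which proves Claim 1.

*Claim 2: $\operatorname{cut}_s(G)\le2d\sum_uD_u$.*

For $uv\in G$, inequality (12) gives $\sum_j\min(m_j(u),m_j(v))\ge1-y_u-y_v$. Consequently
$$\sum_j|m_j(u)-m_j(v)|\le D_u+D_v,\qquad\sum_j\max(m_j(u),m_j(v))\ge1-D_u-D_v.$$

We apply the rounding of Kleinberg and Tardos [11]. Draw independent pairs $(j,\tau)$, with $j$ uniform and $\tau$ uniform on a fixed interval $(0,\tau_0)$, where $\tau_0$ exceeds every $m_j(u)$. Give $u$ the label $j$ of the first pair with $\tau<m_j(u)$. If all $m_j(u)$ vanish, give $u$ a label of its own. Each label is carried by at most $s$ vertices.

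Suppose $D_u+D_v\le1/2$, and consider the first pair that labels $u$ or $v$. It shows that their labels differ with probability at most
$$\frac{\sum_j|m_j(u)-m_j(v)|}{\sum_j\max(m_j(u),m_j(v))}\le2(D_u+D_v).$$
If $D_u+D_v>1/2$, the bound $2(D_u+D_v)$ is trivial. Summing over edges proves Claim 2.

Letting $\varepsilon\to0$ gives the theorem with $c_d=p_0/(24d^2)$. $\square$

### B.2 Corollary 5

*Proof.* By Theorems 3(a) and 4, a valid model with $P,K\le n^\kappa$, for an integer $\kappa\ge1$, has loss at least
$$c_d\operatorname{cut}_{9(d+1)\kappa}(G_n)/n-o(1).$$
By Theorems 3(b) and 4, one branch and $n^{4ds}$ features achieve loss at most $\operatorname{cut}_s(G_n)/n+o(1)$. This proves part 1.

For grids, $\operatorname{cut}_s(G_n)=\Theta(ns^{-1/D})$ when $s$ is fixed and $n$ is large. The upper bound comes from a partition into cubes and the lower bound from the edge-isoperimetric inequality in $\mathbb Z^D$. This proves part 2.

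For expanders, choose $\delta$ so that $s\le n$ in Theorem 3(a), and use $\operatorname{cut}_n(G_n)\ge\alpha n$.

For the last assertion, give each $S\subseteq V$ the upper bound
$$\beta(S)+\beta(V)\max_{uv}\big(w_{uv}-\mathbf 1_S(u)-\mathbf 1_S(v)\big)_+.$$
Each is valid by weak duality. When $w$ is a graph, their minimum equals $\nu(w,\beta)$, because the vertex cover LP of a bipartite graph has a $0/1$ optimum. $\square$

### B.3 Proposition 6

*Proof.* We use short augmenting paths, as in [17, 4]. Start from $X=0$. For $l=1,3,\dots,2r-1$, go through all paths of length $l$ from $L$ to $R$ in $G$. Augment along each by the minimum of the slacks at its two ends and the flows on its even-numbered edges.

During phase $l$, every augmenting path of length $l$ lies in the level graph from the start of that phase, whose residual capacities only decrease. So the phase leaves no augmenting path of length at most $l$.

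At the end, every augmenting path has at least $r$ backward edges. Decomposing the difference between an optimal flow and $X$ into paths and cycles gives $\nu(G,\beta)-X(E)\le X(E)/r$. Hence $(1+1/r)\sum_eX_e(\beta)$ lies in the required range.

In each phase, color the paths with $O_{d,r}(1)$ colors so that paths of one color are vertex-disjoint, and process one color at a time. Each $X_e(\beta)$ is then a formula of size $O_{d,r}(1)$ in $+$, $-$, $\min$, the constant $0$ and the coordinates of $\beta$. There are $n^{O_{d,r}(1)}$ such formulas. $\square$

## C Complete Proof of Theorem 7

*Proof of part 1.* We use two published facts about an $a\times b$ matrix of independent mean-one exponentials. First, the least cost $C_k$ of a matching of size $k$ satisfies [14, 16]
$$\mathbb EC_k=\sum_{i,j\ge0,\ i+j<k}\frac1{(a-i)(b-j)}.$$
For $k=a=b$ this equals $\sum_{i\le k}i^{-2}$. Second, for $k=a=b$ the variance is bounded uniformly in $k$ [20]. Passing to a square submatrix gives $\mathbb EC_k\le\pi^2/6$ and $\mathbb EC_k^2=O(1)$ for all $k\le\min(a,b)$.

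Condition on $a=\beta(L)$ and $b=\beta(R)$. Since $0\le Q\le\lambda n$, we may assume that both are $qn+O(n^{2/3})$. By integrality,
$$\frac Q{qn}=\min_k\Big\{C_k+\frac{\lambda(b-k)}{qn}\Big\}.$$
The choice $k=\min(a,b)$ gives $\mathbb EQ/(qn)\le\pi^2/6+o(1)$.

For $k=\lfloor(1-\alpha)qn\rfloor$ with $\alpha\in(0,1)$ fixed, we have
$$\frac Q{qn}\ge\min\Big(C_k,\frac{\lambda\alpha}2\Big)\ge C_k-\frac{2C_k^2}{\lambda\alpha}.$$
As $n\to\infty$,
$$\mathbb EC_k\to\iint_{x,y\ge0,\ x+y<1-\alpha}\frac{dx\,dy}{(1-x)(1-y)}.$$
This integral tends to $\pi^2/6$ as $\alpha\to0$. Choose $\alpha$ small and then $\lambda$ large. $\square$

*Proof of part 2.* We construct a point of $\Sigma_{\sigma n}$ with large reward. Let $H$ be the graph of edges with $\xi_e<\lambda$. Its edges are independent, each with probability at most $D/n$, where $D=\lambda/q$. Put $\sigma=e^{-3}D^{-2}$. The probability that some $i\le\sigma n$ vertices span more than $2i$ edges is at most
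$$\sum_{1\le i\le\sigma n}\binom{2n}i\binom{i^2}{2i}\Big(\frac Dn\Big)^{2i}\le\sum_{1\le i\le\sigma n}\Big(\frac{e^3D^2i}{2n}\Big)^i=o(1).$$
Call $H$ *sparse* if no such set exists. By Hakimi's theorem [8], a graph in which every $i$ vertices span at most $2i$ edges has an orientation with all in-degrees at most $2$.

For an edge $e$, count the cheaper edges at each of its endpoints, and let $r_e$ be the larger count. Put $d=\lceil2\lambda/q\rceil$ and
$$x_e=\begin{cases}q^2(1-q)^{r_e+3}&\text{if }e\in H\text{ and }r_e<d,\\0&\text{otherwise.}\end{cases}$$
The costs are almost surely distinct. So $x$ has degree at most $d$, and $x(\partial v)\le q^2\sum_{i\ge0}(1-q)^i=q$.

Suppose that $H$ is sparse and $|S|\le\sigma n$. Orient the subgraph of $H$ induced by $S$ with in-degrees at most $2$. Select an arc $u\to v$ when all of the following hold:

- $u$ and $v$ are active;
- every vertex joined to $u$ by an edge cheaper than $uv$ is inactive;
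- the in-neighbors of $u$, and the in-neighbors of $v$ other than $u$, are inactive.

By the second condition, no two selected arcs share a tail. By the third, they neither share a head nor meet head to tail. So the selected arcs form a matching of active vertices.

The conditions for an edge $e$ require two vertices to be active and at most $r_e+3$ others to be inactive. Thus $e$ is selected with probability at least $x_e$. Therefore $c\cdot x\le\bar\nu(c)$ for every $c\ge0$ supported inside $S$, which shows that $x\in\Sigma_{\sigma n}$.

The costs $\pi\xi$ have the same law as $\xi$. Apply Theorem 3(a) conditionally on $\xi$, to the rewards $w/\lambda$ and the valid model $\hat\nu(\lambda\,\cdot,\cdot)/\lambda$. When $H$ is not sparse, use $\hat\nu\ge0$ and $w\cdot x\le\lambda n$. For small $\delta$ and large $n$ we get
$$\mathbb E\,\hat\nu(w,\beta)\ge\mathbb E[w\cdot x]-\varepsilon qn/2.$$

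Given $\xi_e=t$, the two counts defining $r_e$ converge to independent Poisson variables with mean $t/q$. Let $r$ be their maximum. As $n\to\infty$,
$$\frac{\mathbb E[w\cdot x]}{qn}\to\int_0^\lambda(\lambda-t)\,\mathbb E\big[(1-q)^{r+3}\mathbf 1_{r<d}\big]\,dt.$$
As $q\to0$, we have $qr\to t$ in probability. By dominated convergence the integral tends to
$$\int_0^\lambda(\lambda-t)e^{-t}\,dt=\lambda-1+e^{-\lambda}.$$
Since $\mathbb E\hat Q=\lambda qn-\mathbb E\hat\nu$, part 2 follows. $\square$

*Proof of part 3.* Fix $\alpha>0$ and an integer $d'$. Take as features the value functions of all stars that are centered at a customer, have at most $d'$ edges, and have weights in $\alpha\mathbb Z\cap[0,\lambda+\alpha]$. Their number is polynomial in $n$.

For a customer with at most $d'$ edges in $H$, use its own star, with the positive rewards rounded up. For any other customer $v$, use the linear term $\lambda\beta_v$. These choices satisfy (3), so the model of Proposition 2 does at least as well in expectation.

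The cheapest edge from a given customer to an active facility costs more than $t$ with probability
$$\big(1-q(1-e^{-t/(qn)})\big)^n\to e^{-t}.$$
By Markov's inequality, a customer has more than $d'$ edges in $H$ with probability at most $D/d'$. Therefore
$$\frac{\mathbb E\hat Q}{qn}\ge\int_0^\lambda e^{-t}\,dt-\alpha-\frac{\lambda D}{d'}-o(1).$$
With $\lambda$ large, $\alpha$ small and $d'$ large, the right side is at least $1-\varepsilon$. $\square$
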